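# An Elementary Proof of the Mili–Coakley Breakdown Theorem for Structured Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the largest number of rows of an $n\times p$ design matrix that lie in one hyperplane through the origin. Mili and Coakley showed that no regression equivariant estimator has a breakdown point above $[(n-M+1)/2]/n$, and that a D-estimator reaches this value when its quantile index $h$ satisfies $n+M\le 2h\le n+M+2$. We give a short, self-contained proof for every design and every D-objective function. As in the original theorem, minimizers are assumed to exist. The lower bound holds however ties between minimizers are resolved, and equality holds when they are resolved equivariantly. The usual geometric, spectral or compactness step is replaced by one observation: the points at which a family of linear fits stays bounded form a subspace. The argument also covers S-estimators with the matching tuning constant.

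*Key words and phrases.* Breakdown point, structured regression, D-estimators, S-estimators, least trimmed squares.

## 1. Introduction

The finite-sample breakdown point of Donoho and Huber (1983) records how many observations must be replaced before an estimate can be made arbitrarily large. Consider the linear model

$$\mathbf y=\mathbf X\boldsymbol\theta+\mathbf e, \tag{1.1}$$

where $\mathbf X$ is an $n\times p$ matrix with rows $\mathbf x_1^t,\dots,\mathbf x_n^t$. When every $p$ rows are linearly independent, suitably tuned least median of squares (LMS) and least trimmed squares (LTS) estimators have the highest breakdown point that regression equivariance allows [Rousseeuw (1984), Rousseeuw and Leroy (1987)].

Replicated and sparse designs lack this independence. For them the relevant quantity is the largest number $M$ of rows in a hyperplane through the origin; see Davies (1993) for functionals and Müller (1995) for trimmed $L_p$-estimators. Mili and Coakley (1996, Theorems 3.1 and 5.1) showed that the maximal breakdown point is $[(n-M+1)/2]/n$, where $[\cdot]$ is the integer part. They also showed that, for the right quantile index, it is attained throughout a large class of estimators, the D-estimators. This is the theorem proved here.

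The harder half is attainment, and several routes to results of this kind are known. Rousseeuw (1984) estimates the slopes of fitted hyperplanes geometrically. Mili and Coakley construct a least favorable fit through the outliers and assert that no other diverging fit has more finite residuals, referring to a technical report for complete proofs. Maronna, Martin and Yohai (2006) normalize a divergent sequence of estimates and use compactness of the unit sphere. The shortest general route known to me is the $d$-fullness method [Vandev (1993), Vandev and Neykov (1998), Müller and Neykov (2003), Müller (2013)]. It combines inequalities between clean and contaminated order statistics, compactness of sublevel sets, and a separate determination of the fullness parameter. Related bounds in secure state estimation use pseudoinverses of submatrices [Shoukry et al. (2014)].

The proof below keeps two ideas of Rousseeuw (1984): compare the estimate with the zero vector, and count the original observations that it fits. It then finishes directly from the definition of $M$. The points at which a family of fits stays bounded form a subspace, and a subspace containing more than $M$ rows is all of $\mathbb R^p$. No auxiliary lemma or outside result is used.

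Section 2 defines $M$, and Section 3 proves the upper bound. Section 4 recalls the D-estimators. Section 5 proves that they attain the bound and treats S-estimators. Section 6 compares the proof with the earlier ones.

## 2. Structured designs

Fix a sample $\mathscr Z=(\mathbf X,\mathbf y)$ with observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$. Any linear dependencies among the rows are allowed.

**Definition 2.1.** $M$ is the largest number of indices $i$ whose vectors $\mathbf x_i$ lie in a common proper linear subspace of $\mathbb R^p$.

Every proper subspace lies in a hyperplane through the origin, so this agrees with the description in Section 1. We have $M<n$ exactly when $\mathbf X$ has rank $p$. For the computation of $M$ in sparse designs, see Cho, Chen and Ding (2009).

**Example (Replication).** The first example of Mili and Coakley fits a quadratic at seven levels, each observed twice. A nonzero polynomial of degree at most two can vanish at two levels but not at three, so $n=14$ and $M=4$. The theorems below give the maximal breakdown point $5/14$, reached with $h=9$ or $h=10$.

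## 3. Upper bound for the breakdown point

### 3.1. Definitions

Since an objective function may have several minimizers, we let an estimator $T$ assign to each sample a nonempty set of *estimates* in $\mathbb R^p$. The set may be a single point. We call $T$ *regression equivariant* if

$$T(\mathbf X,\mathbf y'+\mathbf X\mathbf v)=T(\mathbf X,\mathbf y')+\mathbf v\qquad\text{for all }\mathbf y'\in\mathbb R^n,\ \mathbf v\in\mathbb R^p .$$

**Definition 3.1.** Let $B_m$ be the set of all estimates obtained from samples $\mathscr Z^*$ that differ from $\mathscr Z$ in at most $m$ observations. The *breakdown point* of $T$ at $\mathscr Z$ is

$$\varepsilon_n^*(T,\mathscr Z)=\min\{m/n:\ B_m\text{ is unbounded}\}.$$

For single-valued $T$ this is the definition of Donoho and Huber. A replacement may change both $\mathbf x_i$ and $y_i$. Put

$$m^*=[(n-M+1)/2],$$

which is the least integer $m$ with $2m\ge n-M$.

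### 3.2. The bound

The following argument is the classical one of Rousseeuw and Leroy (1987, page 125), also used by Mili and Coakley, written as a single identity. Davies and Gather (2005) give a version for general groups.

**Theorem 3.1.** *If $T$ is regression equivariant, then $\varepsilon_n^*(T,\mathscr Z)\le m^*/n$.*

**Proof.** Take $\mathbf v\ne\mathbf 0$ orthogonal to $M$ of the rows. Then $\mathbf X\mathbf v$ has at most $n-M\le 2m^*$ nonzero entries. Hence $\mathbf X\mathbf v=\mathbf u-\mathbf w$, where $\mathbf u$ and $\mathbf w$ have at most $m^*$ nonzero entries each. For every $\lambda>0$, equivariance gives

$$T(\mathbf X,\mathbf y+\lambda\mathbf u)=T(\mathbf X,\mathbf y+\lambda\mathbf w)+\lambda\mathbf v .$$

So $B_{m^*}$ contains two points at distance $\lambda\|\mathbf v\|$, and is therefore unbounded. □

## 4. D-estimators

For a given sample and a vector $\boldsymbol\theta$, let $|r|_{(1)}(\boldsymbol\theta)\le\dots\le|r|_{(n)}(\boldsymbol\theta)$ be the ordered absolute residuals. Fix an integer $h$ with $1\le h\le n$, the *quantile index*. The next definition restates conditions P1–P4 of Mili and Coakley.

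**Definition 4.1.** Let $D(u_1,\dots,u_h)$ be a nonnegative real function on $\{0\le u_1\le\dots\le u_h\}$ such that

(a) $D$ is nondecreasing in each argument and strictly increasing in $u_h$;

(b) $D\to\infty$ as $u_h\to\infty$ with the other arguments fixed.

An estimator is a *D-estimator* if, at each sample, its estimates minimize

$$Q(\boldsymbol\theta)=D\big(|r|_{(1)}(\boldsymbol\theta),\dots,|r|_{(h)}(\boldsymbol\theta)\big).$$

The choices $D=u_h^2$ and $D=u_1^2+\dots+u_h^2$ give LMS and LTS. The estimator that returns all minimizers is regression equivariant, because adding $\mathbf X\mathbf v$ to the responses and $\mathbf v$ to $\boldsymbol\theta$ leaves the residuals unchanged.

Lowering the arguments one at a time from the left, or raising them from the right, shows that

$$D(0,\dots,0,u_h)\le D(u_1,\dots,u_h)\le D(a,\dots,a)\qquad\text{whenever }u_h\le a. \tag{4.1}$$

## 5. Breakdown points of D- and S-estimators

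### 5.1. D-estimators attain the bound

The range $[(n+M+1)/2]\le h\le[(n+M+2)/2]$ of Mili and Coakley can be written as

$$n+M\le 2h\le n+M+2. \tag{5.1}$$

**Theorem 5.1** (Mili and Coakley). *Every D-estimator $T$ whose quantile index satisfies (5.1) has*

$$\varepsilon_n^*(T,\mathscr Z)\ge[(n-M+1)/2]/n .$$

*Equality holds if $T$ is regression equivariant, and in particular if $T$ returns all minimizers.*

**Proof.** By Theorem 3.1 it suffices to show that $B_m$ is bounded when $2m<n-M$. For such $m$, (5.1) gives

$$n-m\ge h\qquad\text{and}\qquad h-m>M. \tag{5.2}$$

Let $a=\max_i|y_i|$, taken over the original sample. By (b), choose $b$ with $D(0,\dots,0,b)>D(a,\dots,a)$.

Let $\boldsymbol\theta$ be an estimate from a sample with at most $m$ replacements. In that sample the zero vector has at least $n-m\ge h$ absolute residuals not exceeding $a$. Hence, by (4.1),

$$D\big(0,\dots,0,|r|_{(h)}(\boldsymbol\theta)\big)\le Q(\boldsymbol\theta)\le Q(\mathbf 0)\le D(a,\dots,a),$$

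and so $|r|_{(h)}(\boldsymbol\theta)\le b$. Thus $\boldsymbol\theta$ fits $h$ observations to within $b$, and at least $h-m>M$ of them are original. It follows that $B_m$ is covered by the finitely many sets

$$\Theta_I=\{\boldsymbol\theta:\ |\mathbf x_i^t\boldsymbol\theta|\le a+b\text{ for all }i\in I\},\qquad I\subseteq\{1,\dots,n\},\quad |I|>M,$$

which depend only on $D$ and the original sample.

The vectors $\mathbf x$ for which $\mathbf x^t\boldsymbol\theta$ is bounded on $\Theta_I$ form a linear subspace. This subspace contains more than $M$ rows of $\mathbf X$, so it is $\mathbb R^p$. In particular, every coordinate of $\boldsymbol\theta$ is bounded on $\Theta_I$. Hence $B_m$ is bounded. □

The proof of the theorem is now complete. The following remarks describe its scope.

**Remark 5.1.** (i) The proof of Theorem 3.1 alters only responses, while the lower bound allows arbitrary replacements. Both theorems therefore also hold when contamination is confined to the responses.

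(ii) The lower bound uses (5.1) only through (5.2). So for every $h$ with $M<h\le n$, a D-estimator satisfies

$$\varepsilon_n^*(T,\mathscr Z)\ge\min\{h-M,\ n-h+1\}/n .$$

(iii) The proof bounds every $\boldsymbol\theta$ with $Q(\boldsymbol\theta)\le Q(\mathbf 0)$, whether or not it is a minimizer. Suppose that $D$ is continuous, $\mathbf X$ has rank $p$ and (5.1) holds. Then this sublevel set is compact, so a minimizer exists, at every sample with fewer than $m^*$ replacements. Taking $m=0$ and varying $\mathbf y$ gives existence at every sample with design $\mathbf X$. The two proofs use no other samples.

**Remark 5.2.** (i) Equality needs some condition on ties. In the location model with $n=2$, $M=0$ and $h=1$, both observations are minimizers. Choosing one of smallest absolute value withstands one replacement, although $m^*=1$. Mili and Coakley treat D-estimators as equivariant, which excludes such rules.

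(ii) Condition (b) must include the case in which the fixed arguments are zero. The function $u_h\exp(-1/u_1)$, offered as an example in Remark 4.1 of Mili and Coakley, violates (a) and (b) at $u_1=0$ when $h\ge2$ and it is extended there by continuity. The conclusion of the theorem also fails for it when $m^*\ge2$. Every fit through one observation is a minimizer, so a single replacement makes the minimizers unbounded.

### 5.2. S-estimators attain the bound

Let $\rho$ be even and continuous, with $\rho(0)=0$, strictly increasing on $[0,c]$ and constant on $[c,\infty)$, where $c>0$. Normalize it so that $\rho(c)=1$. For residuals $r_1(\boldsymbol\theta),\dots,r_n(\boldsymbol\theta)$, put

$$s(\boldsymbol\theta)=\sup\Big\{\sigma>0:\ \sum_{i=1}^n\rho\big(r_i(\boldsymbol\theta)/\sigma\big)\ge n-h+1\Big\},\qquad\sup\emptyset=0. \tag{5.3}$$

This is the largest root of the usual scale equation with constant $(n-h+1)/n$, whenever a root exists. The estimates of an *S-estimator* minimize $s$ [Rousseeuw and Yohai (1984)].

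**Theorem 5.2.** *If $h$ satisfies (5.1), the conclusions of Theorem 5.1 hold for every S-estimator defined by (5.3).*

**Proof.** We first verify the standard comparison of $s$ with $u=|r|_{(h)}$ [compare Rousseeuw and Leroy (1987), page 136]. Let $\gamma\in(0,c]$ satisfy $\rho(\gamma)=1/h$. The sum in (5.3) is at most $h\rho(u/\sigma)+n-h$, so every $\sigma$ in the set satisfies $u/\sigma\ge\gamma$. If $u>0$, then $\sigma=u/c$ belongs to the set, since the $n-h+1$ largest terms equal $1$. Hence, whether or not $u=0$,

$$u/c\le s\le u/\gamma .$$

With $m$ and $a$ as in the proof of Theorem 5.1, every estimate $\boldsymbol\theta$ from a sample with at most $m$ replacements therefore satisfies

$$|r|_{(h)}(\boldsymbol\theta)\le c\,s(\boldsymbol\theta)\le c\,s(\mathbf 0)\le ca/\gamma .$$

The rest of that proof applies with $b=ca/\gamma$. The set of all minimizers is equivariant because $s$ depends only on the residuals. □

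For $h=[(n+M+2)/2]$ the constant $(n-h+1)/n$ equals $m^*/n$, which is the tuning given by Mili and Coakley.

## 6. Discussion

The proof of Theorem 5.1 consists of a comparison with the zero vector, a count, and the definition of $M$. Unlike the proof of Mili and Coakley, it never places the outliers, so there is no least favorable fit to construct or to justify. Unlike the geometric and sequential proofs, it needs no distances to hyperplanes, limiting directions or compactness. It also uses no eigenvalues or matrix inverses.

The closest earlier argument is that of Müller and Neykov (2003). The boundedness of the sets $\Theta_I$ is, in their language, $(M+1)$-fullness. That fact is known, and the subspace observation that proves it here is elementary linear algebra. The contribution of this note is a shorter derivation with fewer tools, built on the same counting mechanism. The fullness formalism, the comparison of order statistics across samples and the compactness statement all drop out, and the determination of the fullness parameter shrinks to the last paragraph of the proof.

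The proof also applies directly to the whole class of D-estimators. The criterion of Müller and Neykov asks that the objective lie between two constant multiples of the $h$th ordered loss, and a D-objective need not do so. For example, with $h\ge2$ and $D=u_1^2+u_h$, the ratio $D(t,\dots,t)/D(0,\dots,0,t)=1+t$ is unbounded. Here a single number $b$ with $D(0,\dots,0,b)>D(a,\dots,a)$ is enough, and neither continuity nor strict monotonicity of $D$ is used.

For $h$ outside the range (5.1), only the lower bound of Remark 5.1(ii) is claimed. The further results of Mili and Coakley on those indices and on exact fit points are not reproved here.
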